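# Freezing and power laws for unbalanced allocations on networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an unbalanced allocation, each ball goes to the fullest bin of a random option set. We study this process when the option sets are the edges of a graph or hypergraph, with edge sizes at most $d$ and degrees at most $\Delta$. On every finite network, the expected number of lead changes per bin, over all time, is $O_d(\Delta^{11})$. On infinite networks that are unimodular or grow subexponentially, including lattices and regular trees, every option set almost surely has a final leader. Freezing can nevertheless be very slow: deleting one edge from the complete graph raises the freezing time from polynomial to doubly exponential. Finally, on regular uniform hypergraphs with small codegrees and no unusually sparse set of bins, the sorted loads approach a power law in $\ell^1$ as soon as the average load is large.

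## 1 Introduction

An allocation process distributes $m$ balls among $n$ bins, offering each ball a few random options. Azar, Broder, Karlin and Upfal (1999) showed that taking the emptiest option balances the loads remarkably well. Often only certain bins can be offered together. This has led to a theory of balanced allocation on graphs and hypergraphs (Kenthapadi and Panigrahy, 2006; Godfrey, 2008; Peres, Talwar and Wieder, 2015).

Redlich (2014) introduced the opposite rule, now called UNFAIR, in which a ball takes the fullest of its $d$ options. Redlich (2026) showed that, for unrestricted options and $m>n^{4d+13}$, the $i$th smallest load is approximately $((i/n)^d-((i-1)/n)^d)m$. The reason is that the ranking of the bins freezes in polynomial time. That paper asks whether UNFAIR can model naturally occurring structures, and whether the power law appears sooner.

In most such structures competition is local, so here we run UNFAIR on a network. The existing analysis then loses its main tool, because a fuller bin need not grow faster than its rival. One lead change alters the growth rates nearby and can cause another much later. On an infinite network it is not clear that this ever stops.

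Our main result bounds the expected number of lead changes per bin on every finite network, over all time, in terms of the degree and the size of the option sets alone. The proof also shows that every option set freezes on infinite bounded-degree networks that are unimodular or have subexponential growth. To our knowledge this is new even for $\mathbb Z^2$.

Two further results separate freezing from the power law. On the complete graph with one edge removed, the freezing time is doubly exponential in $n$. On the other hand, the power law holds whenever $m/n$ is large on a broad class of regular networks. This class includes all regular graphs of large degree whose least eigenvalue is small in absolute value compared with the degree.

The closest earlier work concerns reinforced processes. Analytis, Gelastopoulos and Stojic (2019) prove convergence of rankings for finitely many coordinates under a reinforcement assumption. Benaïm, Benjamini, Chen and Lima (2015) study urns on finite graphs in which an endpoint is chosen with probability proportional to its load to the power $\alpha$. Our rule formally corresponds to $\alpha=\infty$. In the related WARM model the bins are the edges of a graph. On infinite graphs that model has been studied for large $\alpha$ (Hirsch, Holmes and Kleptsyn, 2021) and for $\alpha<1$ (Couzinié and Hirsch, 2020; Qin, 2026).

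Our proof is an energy argument. Such arguments bound the number of flips in zero-temperature Ising dynamics (Nanda, Newman and Stein, 2000) and in majority dynamics. From the latter we borrow slowly decaying weights (Moran, 1995; Ginosar and Holzman, 2000) and mass transport (Benjamini et al., 2016). The new difficulty is that the natural energy of UNFAIR is not monotone, since random fluctuations can move it the wrong way.

## 2 Definitions

A *network* $H=(V,\mathcal E)$ is a finite or countable set $V$ of bins with a family $\mathcal E$ of nonempty *option sets*. Repeated sets are allowed. Throughout, each option set has at most $d$ bins and each bin lies in at most $\Delta$ option sets, where $d,\Delta\ge2$. The letters $c,C$ denote positive constants that depend only on $d$.

**Definition 1.** The process $\mathrm{UNFAIR}(H)$ starts with empty bins. Each option set has an independent Poisson clock of rate one. When the clock of $S$ rings, a ball is placed in a fullest bin of $S$, with ties broken uniformly at random.

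For finite $H$, each ball simply receives a uniformly random option set. Taking the underlying sets of the tuples in $[n]^d$ recovers Redlich's process. For infinite $H$ the process is well defined because, over a short time interval, the sets that ring form finite clusters.

Let $X_u(t)$ be the load of $u$. The fullest bins of $S$ are its *leaders*, and $S$ is *tied* if it has more than one. The *share* $p_{S,u}(t)$ is $1/k$ if $u$ is one of $k$ leaders of $S$, and is zero otherwise. Put
$$v_u(t)=\sum_{S\ni u}p_{S,u}(t),\qquad M_u(t)=X_u(t)-\int_0^t v_u(s)\,ds .$$
Then $v_u$ is the rate at which $u$ receives balls, and $M_u$ is a martingale. The rate $v_u$ lies in $[0,\Delta]$ and is a multiple of $\kappa=1/d!$.

The *margin* $\gamma_S(t)$ is the largest load in $S$ minus the second largest. It is zero when $S$ is tied, and we take it to be infinite when $|S|=1$.

A *lead change* at $S$ is any change in its set of leaders. Let $N_S(T)$ count these up to time $T$, and let $N_S=N_S(\infty)$. For finite $H$, the *freezing time* $T^*$ is the time of the last lead change anywhere.

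Two bins are adjacent if they share an option set. The network has *subexponential growth* if the ball of radius $k$ around each fixed bin has size $e^{o(k)}$. A random connected network with a root bin $o$ is *unimodular* if it satisfies the mass transport principle
$$\mathbb E\sum_u f(H,o,u)=\mathbb E\sum_u f(H,u,o)$$
for all nonnegative measurable isomorphism-invariant $f$. Cayley graphs and local limits of finite graphs are examples (Aldous and Lyons, 2007).

## 3 Results

The main theorem says that the lead changes hands only a few times.

**Theorem 1.** *Run $\mathrm{UNFAIR}(H)$.*

*(a) If $H$ is finite with $n$ bins, then $\sum_S\mathbb E N_S\le C\Delta^{11}n$.*

*(b) If $(H,o)$ is unimodular, then $\mathbb E\sum_{S\ni o}N_S\le C\Delta^{11}$.*

*(c) If $H$ has subexponential growth, then $\mathbb E N_S<\infty$ for every $S$.*

This determines the form of the limiting allocation.

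**Corollary 1.** *In each case of Theorem 1, almost surely every option set has a unique final leader, and $X_u(t)/t\to s_u$, where $s_u$ is the number of sets whose final leader is $u$. The final leader of $S$ is the unique maximizer of $s$ on $S$. In particular, on a simple graph, $s$ is a proper coloring and*
$$s_u=\#\{u'\sim u:\ s_{u'}<s_u\}.$$

Although there are few lead changes, the last one can come very late.

**Theorem 2.** *(a) On every finite network with $n$ bins, and for $0<\xi<1$, we have $T^*\le\exp\exp(C\Delta^{11}n/\xi)$ with probability at least $1-\xi$.*

*(b) On the complete graph $K_n$, we have $T^*\le 2n^{55}$ with high probability. On $K_n$ with one edge deleted,*
$$\frac{\log_2\log T^*}{n}\longrightarrow|U-U'|\quad\text{in distribution},$$
*where $U,U'$ are independent and uniform on $[0,1]$.*

The power law does not have to wait for freezing.

**Theorem 3.** *For every $d\ge2$ and $\xi>0$ there are $\zeta>0$ and $\mu_0$ with the following property. Suppose that a network with $n$ bins satisfies these conditions:*

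1. *Every option set has exactly $d$ bins, and every bin lies in exactly $\Delta$ option sets.*
2. *Any two bins lie together in at most $\zeta\Delta$ option sets.*
3. *Every $A\subseteq V$ contains at least $((|A|/n)^d-\zeta)|\mathcal E|$ option sets.*

*Let $b_i(m)$ be the $i$th smallest load after $m$ balls. Then for every $m\ge\mu_0n$,*
$$\mathbb E\sum_{i=1}^n\left|b_i(m)-d\left(\frac in\right)^{d-1}\frac mn\right|\le\xi m .$$

For a simple $\Delta$-regular graph, the conditions hold if $\Delta\ge1/\zeta$ and the least adjacency eigenvalue is at least $-4\zeta\Delta$. Indeed, a set of density $x$ then spans at least a fraction $x^2-4\zeta x(1-x)$ of the edges. Neither expansion nor connectivity is needed.

### 3.1 Proof sketch

We outline the proof of Theorem 1. Suppose that the leader of an edge has rate $x$ and its rival has rate $y\ge x$. After the rival overtakes, the rates are $x-1$ and $y+1$, so $\sum_uv_u^2$ has grown by at least 2. This sum is at most $\Delta^2$ per bin. The underlying reason is that $v$ is a subgradient of the convex function $\sum_S\max_{u\in S}X_u$, and speed is monotone along gradient flows of convex functions (see Brézis, 1973).

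However, a slower bin can also overtake by luck, and many ties can interact at once. We therefore compare rates across time windows of a fixed length $r$. Convexity bounds the total variation of the rates, measured in mean square, by a constant plus a noise term.

Because the rates are discrete, a noise term of ordinary size can be absorbed into the variation itself. What remains is exponentially small in $r$, and it is incurred only while some margin is small. The time spent at small margins is bounded in terms of the number of lead changes, which is in turn bounded in terms of the variation. These bounds lose only powers of $r$ and $\Delta$, so the inequalities close when $r$ is large.

### 3.2 Local lemmas

The lemmas in this section hold on any network. Fix $T<\infty$ and $r\ge1$, and put
$$\phi(\gamma)=\min\{1,\,2^{d\Delta r-\gamma/2}\},\qquad Z_S=\int_0^T\mathbb E\,\phi(\gamma_S(t))\,dt,$$
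$$D_u=\iint_{\substack{0\le s\le s'\le T+r\\ s'-s\le r}}\mathbb E\big(v_u(s')-v_u(s)\big)^2\,ds\,ds' .$$
Thus $Z_S$ measures the time spent near a tie, and $D_u$ measures the variation of the rate of $u$.

**Lemma 1.** $\ \mathbb E N_S(T)\le1+C\Delta^5\sum_{u\in S}D_u$.

*Proof.* Let $I=\int_0^T\Pr(\gamma_S(s)=0)\,ds$. A lead change from a unique leader creates a tie. So of two consecutive lead changes at $S$, at least one starts from a tie. Balls enter $S$ at rate at most $d\Delta$, and hence $\mathbb E N_S(T)\le1+2d\Delta I$.

The rates of the bins of $S$ depend on the loads of at most $d^2\Delta$ bins. These lie in at most $\beta=d^2\Delta^2$ option sets. Suppose $S$ is tied at time $s$. With conditional probability at least $xe^{-\beta x}$, the only ring among these sets in $(s,s+x]$ is a single ring of $S$. The bin that receives this ball gains at least $1/2$ in its share of $S$, and none of its other shares decreases. Therefore
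$$\sum_{u\in S}\mathbb E\big(v_u(s+x)-v_u(s)\big)^2\ge\tfrac14xe^{-\beta x}\Pr(\gamma_S(s)=0).$$
Integrating over $s\in[0,T]$ and $x\in[0,1/\beta]$ gives $\sum_{u\in S}D_u\ge I/(16\beta^2)$. ∎

**Lemma 2.** *Let $Q_S=1+\sum_{S':\,S'\cap S\ne\emptyset}\mathbb E N_{S'}(T)$. For every integer $j\ge0$,*
$$\int_0^T\Pr(\gamma_S(t)=j)\,dt\le d(j+1)Q_S .$$
*Consequently $Z_S\le C\Delta^2r^2Q_S$.*

*Proof.* Cut time at the lead changes of the sets that meet $S$. The expected number of resulting intervals that start by time $T$ is at most $Q_S$. Each starts at a stopping time, and during it the leaders of $S$ and the rates of its bins are constant. It suffices to bound the conditional expected time at margin $j$ in one interval by $d(j+1)$.

If $S$ is tied, the interval ends by the next ring of $S$, so its expected length is at most one.

Otherwise let $u$ be the leader and $u'$ another bin of $S$. During the interval, $X_u-X_{u'}$ is positive. It moves as a random walk with up-rate $\lambda_+=v_u\ge1$ and down-rate $\lambda_-=v_{u'}$. Continue this walk until it hits zero. Let $\rho\le1$ be the smaller rate divided by the larger. By the gambler's ruin formulas, the walk at level $j\ge1$ leaves that level for the last time at rate
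$$\frac{\max(\lambda_+,\lambda_-)}{1+\rho+\dots+\rho^{j-1}}\ge\frac1j .$$
So it spends expected time at most $j$ there. Summing over $u'$ proves the first claim. The second follows from $\sum_j(j+1)\phi(j)\le C\Delta^2r^2$. ∎

For a process $f$, write $\delta f=f(t+r)-f(t)$. For $u\in S$, define
$$q(u,S)=\int_0^T\mathbb E\left[\int_t^{t+r}\big(p_{S,u}(t+r)-p_{S,u}(s)\big)v_u(s)\,ds+\delta p_{S,u}\,\delta M_u\right]dt .$$
The next two lemmas sum this array in its two directions.

**Lemma 3.** *For every $S$, we have $\sum_{u\in S}q(u,S)\ge0$. Moreover $|q(u,S)|\le2\Delta rZ_S$.*

*Proof.* Let $m_S=\max_{u\in S}X_u$. The shares at time $t+r$ form a probability vector supported on the leaders at that time. Hence
$$\delta m_S\le\sum_{u\in S}p_{S,u}(t+r)\,\delta X_u .$$
On the other hand, $m_S$ increases whenever a leader receives a ball, so
$$\mathbb E\,\delta m_S\ge\mathbb E\int_t^{t+r}\sum_{u\in S}p_{S,u}(s)v_u(s)\,ds .$$
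Combine these inequalities. Substitute $\delta X_u=\int_t^{t+r}v_u\,ds+\delta M_u$ and use $\mathbb E[p_{S,u}(t)\,\delta M_u]=0$. Integrating over $t$ gives the first claim.

Let $A_S$ be the event of a lead change at $S$ in $(t,t+r]$. It requires at least $\gamma_S(t)$ balls to enter $S$. Given the history $\mathcal F_t$, the number that enter is dominated by a Poisson variable of mean $d\Delta r$. Thus
$$\Pr(A_S\mid\mathcal F_t)\le\min\{1,\,2^{-\gamma_S(t)}e^{d\Delta r}\}\le\phi(\gamma_S(t))^2. \tag{1}$$
The bracket in the definition of $q$ has absolute value at most $(\Delta r+|\delta M_u|)\mathbf 1_{A_S}$. Since $\mathbb E[(\delta M_u)^2\mid\mathcal F_t]\le\Delta r$, the second claim follows from (1) and the conditional Cauchy–Schwarz inequality. ∎

**Lemma 4.** *With $\eta=C\sqrt{\Delta r}\,e^{-cr/\Delta}$, every bin $u$ satisfies*
$$\sum_{S\ni u}q(u,S)\le\tfrac12\Delta^2r^2-\tfrac14D_u+\eta\sum_{S\ni u}Z_S .$$

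*Proof.* Drop the subscript $u$. Summing the shares and using $(x-y)y=\frac12(x^2-y^2)-\frac12(x-y)^2$, the left side becomes
$$\int_0^T\mathbb E\left[\frac12\int_t^{t+r}\big(v(t+r)^2-v(s)^2\big)ds-\frac12\int_t^{t+r}\big(v(t+r)-v(s)\big)^2ds+\delta v\,\delta M\right]dt .$$

In the first term, fix the lag $x=t+r-s$. The integral over $t$ telescopes and is at most $x\Delta^2$. So this term contributes at most $\Delta^2r^2/4$.

The second term is integrated over the domain of $D_u$ with a triangle of area $r^2/2$ removed. It contributes at most $-D_u/2+\Delta^2r^2/4$.

For the third term, first consider the event $|\delta M|\le\kappa r/16$. As $\delta v$ is a multiple of $\kappa$, we have $\kappa|\delta v|\le(\delta v)^2$. On this event, therefore,
$$\delta v\,\delta M\le\frac r{16}(\delta v)^2\le\frac18\int_t^{t+r}\Big[\big(v(t+r)-v(s)\big)^2+\big(v(s)-v(t)\big)^2\Big]ds .$$
This contributes at most $D_u/4$.

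It remains to treat $B=\{|\delta M|>\kappa r/16\}$. The exponential martingale of a counting process gives $\mathbb E[e^{\theta\,\delta M}\mid\mathcal F_t]\le e^{\theta^2\Delta r}$ for $|\theta|\le1$. Taking $\theta=\pm\kappa/(32\Delta)$ and $\theta=\pm(\Delta r)^{-1/2}$ gives, respectively,
$$\Pr(B\mid\mathcal F_t)\le2e^{-cr/\Delta},\qquad \mathbb E[(\delta M)^4\mid\mathcal F_t]\le C(\Delta r)^2 .$$
Hence $\mathbb E[(\delta M)^2\mathbf 1_B\mid\mathcal F_t]\le\eta^2$, for suitable constants in $\eta$. Also $|\delta v|\le\sum_{S\ni u}\mathbf 1_{A_S}$. By (1) and Cauchy–Schwarz, the event $B$ contributes at most $\eta\sum_{S\ni u}Z_S$. ∎

### 3.3 Proof of Theorem 1

*Proof.* We treat the three cases together by choosing a way to average over bins. Let $0<\varepsilon\le1/2$ be fixed later.

- In case (a), put $\langle f\rangle=\sum_uw_uf(u)$ with $w_u=1/n$.
- In case (b), put $\langle f\rangle=\mathbb Ef(o)$. The quantities of Section 3.2 are computed conditionally on $H$.
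- In case (c), restrict to the component of a bin $o$. Put $\langle f\rangle=\sum_uw_uf(u)$, where $w$ is the probability vector proportional to $(1+\varepsilon)^{-\operatorname{dist}(o,u)}$. It exists by subexponential growth.

For a function $h$ on option sets, put $[h]=\langle\sum_{S\ni u}h(S)/|S|\rangle$. Every bounded array $a(u,S)$, assumed isomorphism-invariant in case (b), satisfies
$$\left|\Big\langle\sum_{S\ni u}a(u,S)\Big\rangle-\Big[\sum_{u\in S}a(u,S)\Big]\right|\le\varepsilon\Big[\sum_{u\in S}|a(u,S)|\Big]. \tag{2}$$
In cases (a) and (c), we have $[h]=\sum_Sw_Sh(S)$, where $w_S$ is the mean of $w$ on $S$. Then (2) follows from $|w_u-w_S|\le\varepsilon w_S$ for $u\in S$. In case (b) the left side is zero by mass transport: for each $S\ni u$, send mass $a(u,S)/|S|$ from $u$ to every bin of $S$.

For bounded nonnegative $f$ and $h$, the definition of $[h]$ and (2) give
$$[1]\le\Delta,\qquad\Big\langle\sum_{S\ni u}h(S)\Big\rangle\le d[h],\qquad\Big[\sum_{u\in S}f(u)\Big]\le2\Delta\langle f\rangle. \tag{3}$$

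Let $\mathcal N=[\mathbb E N_S(T)]$, which is finite because $\mathbb E N_S(T)\le d\Delta T$. By Lemma 1 and (3),
$$\mathcal N\le\Delta+C\Delta^6\langle D\rangle .$$
Applying (3) to $f(u)=\sum_{S'\ni u}\mathbb E N_{S'}(T)$ gives $[Q]\le\Delta+2d\Delta\mathcal N$. So by Lemma 2,
$$[Z]\le C\Delta^3r^2(1+\mathcal N).$$
Lemma 3 and (2) give $\langle\sum_{S\ni u}q(u,S)\rangle\ge-2\varepsilon d\Delta r[Z]$. Comparing this with Lemma 4,
$$\langle D\rangle\le2\Delta^2r^2+C(\eta+\varepsilon\Delta r)[Z].$$
Together, the last three displays yield
$$\mathcal N\le C\Delta^8r^2+C\Delta^9r^2(\eta+\varepsilon\Delta r)(1+\mathcal N).$$

Take $r=C_1\Delta\log\Delta$, with $C_1=C_1(d)$ so large that $C\Delta^9r^2\eta\le1/4$. Then take $\varepsilon$ so small that $C\Delta^{10}r^3\varepsilon\le1/4$. Rearranging gives
$$\mathcal N\le C\Delta^{10}\log^2\Delta\le C\Delta^{11}.$$
Neither choice depends on $T$. Letting $T\to\infty$ gives $[\mathbb E N_S]\le C\Delta^{11}$, which implies (a), (b) and (c). ∎

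*Proof of Corollary 1.* A tie at $S$ ends by the next ring of $S$, so the final leader is unique. Eventually $u$ receives exactly the balls of the $s_u$ sets it leads, and hence $X_u(t)/t\to s_u$.

Fix $S$ and an integer time $k$. Suppose no set meeting $S$ has a lead change after $k$. Then the gap between the leader $u$ of $S$ and another bin $u'\in S$ follows a random walk with rates $v_u(k)\ge1$ and $v_{u'}(k)$, and never reaches zero. This has probability zero when $v_u(k)\le v_{u'}(k)$. A countable union over $S$ and $k$ shows that $s_u>s_{u'}$. ∎

### 3.4 Proof of Theorem 2

We use three standard estimates. The *drift* of a process with jumps $\pm1$ is its up-rate minus its down-rate.

**Lemma 5.** *Let $g$ be an adapted integer-valued process with jumps $\pm1$ at total rate in $[1,J]$. Let $g(0)=x\ge1$, and let $\tau$ be its hitting time of zero.*

*(i) If the drift is at most $0$ before $\tau$, then $\Pr(\tau>s)\le5x/\sqrt s$.*

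*(ii) If the drift is at least $0$ before $\tau$, then $\Pr(\tau\le s)\le Js/x^2$.*

*(iii) If the drift is at least $1$ before $\tau$, and $y>0$, then with probability at least $1-e^{-y/(2J)}$ we have $g(s)>x-y+s/2$ for all $s\le\tau$.*

*Proof.* For (i), we may assume $x<\sqrt s$. Put $L=\lceil\sqrt s\rceil$. While $0<g<L$, the process $g(2L-g)$ has infinitesimal mean at most $-1$. So the exit time from $(0,L)$ has mean at most $2Lx$. The exit is at $L$ with probability at most $x/L$. Hence $\Pr(\tau>s)\le2Lx/s+x/L\le5x/\sqrt s$.

Let $M$ be the martingale part of $g$. Part (ii) is Doob's inequality for $M^2$. Part (iii) is the maximal inequality for the supermartingale $\exp(-\theta M(s)-\theta^2Js)$ with $\theta=1/(2J)$. ∎

When a drift hypothesis holds only until some stopping time, we continue $g$ afterwards as a walk that satisfies it. The estimates then apply to the original process up to that time.

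*Proof of Theorem 2(a).* Let $t\ge2$ and $s=t^5-t\ge t^4$. Consider the event that there is no lead change in $(t,t^5]$ but there is one later. If some set is tied at time $t$, its conditional probability is at most $e^{-s}$.

Otherwise all rates are integers, and they stay constant until one of at most $n\Delta$ gaps between a leader and a rival reaches zero. Each gap has drift at most $0$ or at least $1$, and its expected size at time $t$ is at most $d\Delta t$. Apply Lemma 5(i), or Lemma 5(iii) with $y=s/2$. The event has probability at most
$$e^{-s}+n\Delta\big(5d\Delta t/\sqrt s+e^{-s/(8\Delta)}\big)\le Cn\Delta^2/t .$$

Put $t_k=t_0^{5^k}$, with $t_0$ a large multiple of $n\Delta^2/\xi$. With probability at least $1-\xi/2$, the event occurs for none of the times $t_k$. In that case $T^*\le t_{N+1}$, where $N=\sum_SN_S$. By Theorem 1 and Markov's inequality, $N\le C\Delta^{11}n/\xi$ with probability at least $1-\xi/2$. ∎

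*Proof of Theorem 2(b).* Let $ab$ be the missing edge. We show that the fuller of $a$ and $b$ sinks through the ranking until it is next to the other, and that each step roughly squares the time.

**Step 1: initialization.** Put $K=n^{20}$. By Theorem 1 and Lemma 2, the expected total time during which some edge has margin at most $K$ is $O(n^2K^2n^{12})=O(n^{54})$. So there is a deterministic $t_0\in[n^{55},2n^{55}]$ at which all margins exceed $K$ with probability $1-O(1/n)$.

Condition on such a state, and assume by symmetry that $X_b\ge X_a$. Let $c_1,\dots,c_\ell$ be the bins whose loads lie between these two, in decreasing order of load.

**Step 2: the cascade.** In this step, time is measured from $t_0$. Call the edges $bc_j$ *moving* and all other edges *fixed*. For $u\ne b$, let $\rho(u)$ count the bins other than $b$ that start below $u$. Let $p_j$ be the share of $b$ in the edge $bc_j$. Until a fixed edge is tied, we have $p_1\le\dots\le p_\ell$ and
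$$v_b=\rho(a)+\sum_ip_i,\qquad v_{c_j}=\rho(c_j)+1-p_j,\qquad\rho(c_j)=\rho(a)+\ell+1-j .$$
Also $v_u=\rho(u)$ for $a$ and the bins below it, and $v_u=\rho(u)+1$ for the bins that start above $b$.

It follows that the gap across every fixed edge has drift at least $1$. Apply Lemma 5(iii) with $J=2n$. With probability at least $1-n^2e^{-K/(8n)}$,
$$\text{every fixed edge has margin at least }(K+s)/2\text{ at every time }s\ge0. \tag{4}$$
On $K_n$, Step 1 is unchanged and every gap has drift at least $1$. So the same argument gives $T^*\le t_0$ with high probability, which is the claim for $K_n$.

For the moving edges put $g_j=X_b-X_{c_j}$. Its drift is $\sum_ip_i+p_j-(\ell+2-j)$. Since the $c_j$ keep their order, this drift is

- at least $0$ when $g_j>0$;
- at most $-2$ when $g_j<0$;
- at most $0$ when $g_i<0$ for all $i<j$.

For the upper bound, let $\sigma_0=0$, and let $\sigma_j$ be the first time from $\sigma_{j-1}$ on at which $g_j\le-K$. By Lemma 5(iii), $g_j$ stays negative after $\sigma_j$, except with probability $e^{-K/(8n)}$. Lemma 5(i), applied to $g_j+K$ from time $\sigma_{j-1}$, then gives
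$$\sigma_j-\sigma_{j-1}\le n^4\big(g_j(\sigma_{j-1})+K\big)^2,$$
except with probability $5/n^2$. With high probability these statements hold for all $j$, together with (4).

With high probability we also have $X_b\le2n(t_0+s)$ at every time $s\ge0$, by comparison with a Poisson process of rate $n$. So $T_j=t_0+\sigma_j$ satisfies $T_j\le10n^6T_{j-1}^2$. There is no lead change after $\sigma_\ell$, and therefore $\log T^*\le C2^\ell\log n$.

For the lower bound, let $\tau_j$ be the first time at which $g_j=0$. On the events above, $\tau_1<\dots<\tau_\ell\le\sigma_\ell$. By (4),
$$g_{j+1}(\tau_j)=X_{c_j}(\tau_j)-X_{c_{j+1}}(\tau_j)\ge\tau_j/2 .$$
Lemma 5(ii) gives $\tau_1\ge K^2/n^3$ and $\tau_{j+1}\ge\tau_j^2/(4n^3)$, each with failure probability at most $2/n^2$. Thus $\tau_j/(4n^3)$ is at least squared at each step, and $\log\tau_\ell\ge2^\ell$. Hence, with high probability, if $\ell\ge1$ then
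$$\ell\le\log_2\log T^*\le\ell+O(\log\log n). \tag{5}$$

**Step 3: the length of the cascade.** Return to the original time and the unconditioned process. We show that $\ell/n\to|U-U'|$ in distribution.

Write the sorted loads as $X_{(0)}\le\dots\le X_{(n-1)}$. Let $\Psi=\sum_iiX_{(i)}$, which is the sum of $\max(X_u,X_{u'})$ over all pairs. Since $\sum_uv_uX_u\le\Psi$,
$$\frac d{dt}\mathbb E\sum_uX_u^2\le2\mathbb E\Psi+n^2/2 .$$
On $K_n$, a maximal group of equal loads with indices $i,\dots,j$ receives balls at total rate $i+\dots+j$. Each such ball raises $\Psi$ by $j$. Deleting an edge removes total rate one, so $\frac d{dt}\mathbb E\Psi\ge\sum_ii^2-n$. Expanding the square and differentiating gives
$$\frac d{dt}\mathbb E\sum_i(X_{(i)}-it)^2\le n^2/2+2nt .$$
Thus $\mathbb E\sum_i(X_{(i)}/t-i)^2\le2n^{5/2}$ for all $t\ge t_-:=n^{-1/2}$.

The numbers $y_i=\min(X_{(i)}/t,\,n-1)$ are nondecreasing and lie in $[0,n-1]$. If $|y_i-i|=z$ for some $i$, successive indices on one side have errors at least $z-1,z-2,\dots,z-\lfloor z\rfloor$. So $\sum_i(y_i-i)^2\ge z^3/3$. Each load is dominated by a Poisson variable of mean $(n-1)t$, so the largest truncation error has mean $O(n^{3/4}\sqrt{\log n})$. Consequently $R(t)=\max_i|X_{(i)}/t-i|$ satisfies
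$$\mathbb E R(t)\le Cn^{5/6}\qquad(t\ge t_-). \tag{6}$$

The rate $v_u$ is within one of the mean index of the group containing $u$. Hence $|v_u-X_u/t|\le R(t)+1$. From the identity $d(X_u/t)=(v_u-X_u/t)\,dt/t+dM_u/t$ we obtain
$$\mathbb E\left|\frac{X_u(t_0)}{t_0}-\frac{X_u(t_-)}{t_-}\right|\le Cn^{5/6}\log n+\sqrt{n/t_-}=o(n).$$
By (6), the indices of $a$ and $b$ move by $o(n)$ in probability between $t_-$ and $t_0$.

Until time $t_-$, the process agrees with the process on $K_n$ unless the clock of $ab$ rings. That has probability at most $t_-$. On $K_n$, with ties ordered at random, the indices of $a$ and $b$ are a uniformly random pair of distinct indices. At time $t_0$ their indices differ by $\ell+1$. So $\ell/n\to|U-U'|$, and (5) completes the proof. ∎

By (6), the sorted loads in this example follow the power law for $d=2$ throughout the doubly exponential wait.

### 3.5 Proof of Theorem 3

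*Proof.* Give every clock rate $d/\Delta$, so that the time $\mu$ equals the expected average load. Bin $u$ now has rate $\bar v_u=(d/\Delta)v_u\le d$. Put
$$\pi(x)=dx^{d-1},\qquad\|X\|^2=\frac1n\sum_uX_u^2,\qquad\Phi(X)=\frac1{|\mathcal E|}\sum_S\max_{u\in S}X_u=\frac1n\sum_u\bar v_uX_u .$$
We use the following function, in the spirit of the Lyapunov function of Benaïm et al. (2015):
$$L(\mu)=\mathbb E\left[\frac{\Phi(X)}\mu-\frac{\|X\|^2}{2\mu^2}\right].$$
Integrals without limits below are over $[0,1]$.

**Step 1: $L$ is almost increasing.** We have $(\mathbb E\|X\|^2)'=2\mathbb E\Phi+1$. As in Lemma 3, $(\mathbb E\Phi)'\ge\mathbb E\|\bar v\|^2$. Therefore
$$L'(\mu)\ge\frac1\mu\,\mathbb E\|\bar v-X/\mu\|^2-\frac1{2\mu^2},$$
and so
$$L(\mu)\ge L(\mu_0)-\frac1{2\mu_0}\qquad(\mu\ge\mu_0). \tag{7}$$

**Step 2: $L$ is large only near the power law.** Let $G$ and $y$ be the empirical distribution function and quantile function of the numbers $X_u/\mu$. Consider the fraction of option sets whose largest load exceeds $z\mu$. It is at most $1-G(z)^d+\zeta$ by condition 3, and at most $d(1-G(z))$ by condition 1.

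Integrate over $z$, using the first bound for $z\le d$ and the second for $z>d$. Since $\int_0^\infty(1-G^d)\,dz=\int y\pi$,
$$\frac{\Phi(X)}\mu\le\int y\pi+d\zeta+\frac dn\sum_u(X_u/\mu-d)_+ .$$
Each $X_u$ is dominated by a Poisson variable of mean $d\mu$. Hence
$$L(\mu)\le\frac12\int\pi^2-\frac12\,\mathbb E\int(y-\pi)^2+d\zeta+\frac{d^{3/2}}{\sqrt\mu}. \tag{8}$$

**Step 3: $L$ becomes large early.** We use the differential equations of Redlich (2014), in the form
$$F_k'=-(F_k^d-F_{k-1}^d),\qquad F_k(0)=1\quad(k\ge0),\qquad F_{-1}=0 .$$
Let $\lambda_k=\sum_{j=0}^{d-1}F_k^jF_{k-1}^{d-1-j}$. By induction on $k$, we have $F_{k-1}\le F_k\le1$, and the differences $F_k-F_{k-1}$ solve the forward equations of the birth process $Y$ that starts at $0$ and has rates $\lambda_k(\mu)$. So $\Pr(Y\le k)=F_k$. A bin of load $k$ wins against $d-1$ independent copies of $Y$ with probability
$$\int_0^1\big(F_{k-1}+x(F_k-F_{k-1})\big)^{d-1}dx=\lambda_k/d .$$

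Let $Y^*$ be the quantile function of $Y$. Let $\bar\Phi=\sum_k(1-F_k^d)=\int Y^*\pi$, the expected maximum of $d$ independent copies of $Y$. Then
$$(\mathbb EY^2)'=2\bar\Phi+1,\qquad\bar\Phi'=\sum_k\pi(F_k)\int_{F_{k-1}}^{F_k}\pi\ \ge\int\pi^2 .$$
It follows that $\int(Y^*-\mu\pi)^2$ has derivative at most $1$, and so is at most $\mu$. Equivalently,
$$\bar L(\mu):=\frac{\bar\Phi}\mu-\frac{\mathbb EY^2}{2\mu^2}\ge\frac12\int\pi^2-\frac1{2\mu}. \tag{9}$$

We compare $L$ with $\bar L$ by the usual mean-field coupling (see Sznitman, 1991). Take independent copies $Y_u$, one for each bin. Let $X_u$ and $Y_u$ jump together at the smaller of their two rates, and separately at the remaining rates.

Evaluate the shares $p_{S,u}$ at the load vector $(Y_{u'})_{u'\in V}$. Given $Y_u$, each has mean $\lambda_{Y_u}/d$, and two of them are independent if their sets meet only in $u$. Condition 2 therefore gives $\mathbb E(\bar v_u(Y)-\lambda_{Y_u})^2\le d^3\zeta$.

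Let $\alpha(\mu)$ be the maximum over $u$ of the probability that $X_u$ and $Y_u$ have disagreed by time $\mu$. Since $\mathbb E|\bar v_u(X)-\bar v_u(Y)|\le d^2\alpha$,
$$\alpha(\mu)\le\int_0^\mu\big(d^2\alpha(s)+\sqrt{d^3\zeta}\,\big)\,ds .$$
By Gronwall's inequality, $\alpha(\mu_0)\to0$ as $\zeta\to0$ with $\mu_0$ fixed, uniformly over the networks considered. At time $\mu_0$, all loads are dominated by Poisson variables of mean $d\mu_0$. So Cauchy–Schwarz gives $L(\mu_0)=\bar L(\mu_0)+o(1)$ as $\zeta\to0$.

Combining this with (7), (8) and (9), we get, uniformly in $\mu\ge\mu_0$,
$$\mathbb E\int(y-\pi)^2\le\frac2{\mu_0}+\frac{2d^{3/2}}{\sqrt{\mu_0}}+o(1).$$

Finally, take $\mu=m/n$. The number of balls at this time is Poisson with mean $m$. So the sorted loads differ from $(b_i(m))$ by at most $\sqrt m$ in expected $\ell^1$ distance. The sum in the theorem therefore has expectation at most
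$$m\left(\mathbb E\int(y-\pi)^2\right)^{1/2}+\frac{Cm}n+\sqrt m .$$
Conditions 1 and 2 force $n\ge1/\zeta$. Choosing $\mu_0$ large and then $\zeta$ small makes this bound at most $\xi m$. ∎

## 4 Conclusions and Future Work

With unrestricted options, the ranking freezes in polynomial time and the power law follows from it. On networks these properties come apart. Every finite network freezes, as do bounded-degree networks that are unimodular or grow subexponentially. Polynomial-time freezing is destroyed by a single missing edge. The power law holds on the networks of Theorem 3 for a reason that does not involve freezing.

We have not determined whether every infinite network of bounded degree freezes. Our proof needs the averaging inequality (2), and without it lead changes might keep arriving from far away. The exponent of $\Delta$ in Theorem 1 is also unlikely to be sharp.

Theorem 1 gives no rate at which a fixed edge of $\mathbb Z^2$ freezes. It would be interesting to know whether cascades like the one in Theorem 2 make the tail of that freezing time logarithmic.
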